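# A SHORT PROOF OF RAVIV'S THEOREM ON ADAPTIVE DECISION MAKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary, regular, finite-state Markov chain with unknown transition matrix is seen through observations whose conditional distributions are known and linearly independent. At each time one of finitely many actions must be taken. Raviv showed that rules based on an estimate of the matrix attain, in the limit, the least expected loss that would be possible if the matrix were known.

We derive this from one elementary finite-sample inequality. The proof uses no ergodic theorem, no martingale convergence and no convergence of posterior probabilities, and it allows zero transition probabilities. It also shows that the rule may look back over the last $m_n$ observations at time $n$, for any sequence with $m_n\to\infty$ and $m_n/\sqrt n\to0$.

## INTRODUCTION AND SUMMARY

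This paper concerns decisions about the current state of a Markov chain when the state is hidden and the transition matrix $\mathbf P$ is unknown. Raviv [1] estimates $\mathbf P$ from all the observations so far, and takes the action that would be best, given the most recent observations, if the estimate were exact. Under the assumptions in the abstract, he proves that a long fixed window of observations is asymptotically optimal to within $\epsilon$, and that a suitably growing window is asymptotically optimal (his Theorems 3.2 and 3.3).

The difficulty is that the action depends, through the estimate, on observations outside the window, and these carry information about the state. Raviv handles this by extending the process into the infinite past and proving, by martingale convergence, that the posterior probabilities settle down. We observe instead that, when the estimate is accurate, the adaptive rule agrees with one of a short list of fixed rules, one for each action. Each of these sees only the window and is nearly optimal. The excess loss of any selection from a list is at most the sum of the excess losses on the list, and the theorem follows.

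Sec. I sets up the problem. Sec. II reproves Raviv's necessary and sufficient condition for consistent estimation, with a variance computation in place of Doeblin's condition and the ergodic theorems. Sec. III proves the inequality and the optimality theorem, and closes with remarks and an example. Beyond elementary probability, the theorems use only the geometric convergence of the powers of a regular stochastic matrix.

The estimates and the decision rule are Raviv's, following Robbins [2], and the identifiability condition is that of Teicher [3]. The closest later result that we know is Proposition 2.1 of De Castro, Gassiat and Le Corff [4]. It bounds the error of the estimated posterior even when the whole past is used, but it rests on forgetting properties of the filter and requires every transition probability to be positive. Plug-in clustering is studied in [5]. The universal filters of [6, 7] are different rules, for finite alphabets and time-averaged loss. A division of risk into an estimation term and a memory term is used for prediction in [8].

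Several of our steps are familiar. The variance argument is classical, and root-$n$ rates for similar estimates appear in [9]. The comparison of a plug-in action with the best action is standard [10, Ch. 2], and the use of an envelope for nearby likelihoods goes back to Wald [11]. Our contribution is the reduction to one fixed rule per action, which we have not seen used for this problem.

## I. FORMULATION OF THE PROBLEM

### A. NOTATION AND ASSUMPTIONS

The states $\lambda^1,\lambda^2,\dots$ form a Markov chain on $\Lambda=\{1,\dots,r\}$. Its matrix $\mathbf P=(p_{ij})$ is regular, that is, irreducible and aperiodic, so its stationary distribution $\pi$ has positive entries. Given the states, the real observations $x^1,x^2,\dots$ are independent, and $x^n$ has the known distribution $P_i$ when $\lambda^n=i$. Let $f_i$ be the density of $P_i$ with respect to a common $\sigma$-finite measure $\mu$. For a word $s\in\Lambda^m$ and a vector $y\in\mathbb R^m$, put

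$$w(s)=\pi_{s_1}p_{s_1s_2}\cdots p_{s_{m-1}s_m},\qquad f_s(y)=f_{s_1}(y_1)\cdots f_{s_m}(y_m).$$

The action set $A$ is finite. Action $a$ in state $i$ costs $L(a,i)\in[0,\bar L]$. A *rule* at time $n$ is a measurable function $t$ of $x^1,\dots,x^n$ with values in $A$, and its *risk* is $R_n(t)=E\,L(t,\lambda^n)$. As in [1], the chain starts from $\pi$ whenever risks are discussed. The letter $C$ denotes constants that may depend on the model, but not on time.

### B. KNOWN TRANSITION MATRIX

Let $R_n$ be the least risk at time $n$, and put

$$D(a)=E[L(a,\lambda^n)\mid x^1,\dots,x^n]-\min_{b\in A}E[L(b,\lambda^n)\mid x^1,\dots,x^n].$$

Conditioning on the observations gives, for every rule $t$,

$$R_n(t)-R_n=E\,D(t),\qquad 0\le D\le\bar L. \tag{1}$$

For $m\le n$, call $y=(x^{n-m+1},\dots,x^n)$ the *window* of length $m$. By stationarity, the last $m$ states and the window have joint density $w(s)f_s(y)$. So a rule $u$ that depends only on the window has risk

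$$R_n(u)=\int\psi(u(y),y)\,d\mu^m(y),\qquad\text{where}\quad \psi(a,y)=\sum_{s\in\Lambda^m}L(a,s_m)\,w(s)f_s(y). \tag{2}$$

Let $u_*(y)$ be the first action, in some fixed order, that minimizes $\psi(a,y)$. The integral in (2) does not depend on $n$, and for $n=m$ every rule depends only on the window. Hence $R_n(u_*)=R_m$. In particular $R_n\le R_m$, so $R_n$ decreases to a limit $R$.

### C. UNKNOWN TRANSITION MATRIX

**Definition.** A sequence of rules $t_n$ is *asymptotically optimal* if $R_n(t_n)\to R$. It is *$\epsilon$-asymptotically optimal* if $\limsup_n R_n(t_n)\le R+\epsilon$.

These are the definitions of [1]. The second is written there with a limit, but the quantity bounded in the proof is the upper limit.

## II. THE ESTIMATION PROBLEM

### A. CONSTRUCTION OF ESTIMATES

In this section the initial distribution is arbitrary. For estimates $\hat\pi_i,\hat p_{ij}$ computed from $x^1,\dots,x^n$, let $\Delta_n$ be the largest of the errors $|\hat\pi_i-\pi_i|$ and $|\hat p_{ij}-p_{ij}|$.

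**Theorem 2.1.** *Estimates with $\Delta_n\to0$ almost surely for every regular chain exist if and only if*

> (A) *distinct probability vectors $g$ give distinct mixtures $\sum_i g_iP_i$.*

*Under* (A)*, the estimates* (5) *below have this property and satisfy $E\Delta_n^2\le C/n$. The stationary distribution of any fixed number of consecutive states also has an almost surely convergent estimate, even for a regular chain of higher order.*

**Proof of necessity.** Suppose $g\ne g'$ give the same mixture. After averaging each with the uniform vector, we may assume their entries are positive. Independent states with distribution $g$, or with distribution $g'$, then form two regular chains (of any order). Their parameters differ but their observations have the same law, so no estimate converges correctly for both.

For sufficiency we use Robbins' reciprocal functions.

**Lemma 2.2.** *Under* (A) *there are bounded functions $h_1,\dots,h_r$ with*

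$$\int h_i\,dP_j=\mathbf 1\{i=j\}. \tag{3}$$

**Proof.** If $\sum c_iP_i=0$, then $\sum c_i=0$. Adding a small multiple of $c$ to the uniform vector then gives a probability vector with the same mixture, so $c=0$. Thus (A) amounts to linear independence of the $P_i$. Take $\mu=P_1+\dots+P_r$, so that $0\le f_i\le1$. The Gram matrix $\Gamma_{ij}=\int f_if_j\,d\mu$ is invertible, and $h_i=\sum_k(\Gamma^{-1})_{ik}f_k$ satisfies (3). Q.E.D.

Fix any bounded functions satisfying (3). For $s\in\Lambda^d$ and $N=n-d+1\ge1$, put

$$\bar w(s)=\frac1N\sum_{k=1}^{N}h_{s_1}(x^k)\cdots h_{s_d}(x^{k+d-1}). \tag{4}$$

For a vector $v$, let $\mathcal N(v)$ be its positive part scaled to have sum one, or the uniform vector if $v$ has no positive entry. Define

$$\hat\pi=\mathcal N\big(\bar w(1),\dots,\bar w(r)\big),\qquad (\hat p_{i1},\dots,\hat p_{ir})=\mathcal N\big(\bar w(i,1),\dots,\bar w(i,r)\big). \tag{5}$$

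These are the estimates (41) and (44) of [1], with the sum over pairs stopped so as not to use $x^{n+1}$.

### B. CONVERGENCE OF ESTIMATES

A regular matrix satisfies $|(\mathbf P^k)_{ij}-\pi_j|\le C\rho^k$ for some $\rho\in(0,1)$ [12, Theorem 4.9]. Hence, for a fixed word $s\in\Lambda^d$ and $0\le j<k$,

$$\big|\Pr\big[(\lambda^k,\dots,\lambda^{k+d-1})=s\mid\lambda^1,\dots,\lambda^j\big]-w(s)\big|\le C\rho^{k-j}. \tag{6}$$

A chain of higher order is regular if the associated chain of blocks is regular. It therefore satisfies (6) too, with $w(s)$ the stationary probability of $s$. The next lemma uses no other property of the chain.

**Lemma 2.3.** *For each word $s$, $E(\bar w(s)-w(s))^2\le C/n$, and $\bar w(s)\to w(s)$ almost surely.*

**Proof.** Let $Z_k$ be the $k$-th summand of (4) minus $w(s)$, and let $S_N=Z_1+\dots+Z_N$. Let $\mathcal F_j$ be generated by the states and observations up to time $j$. Take $j<k$. By (3), given $\mathcal F_j$ and all the states, the $k$-th summand has mean $\mathbf 1\{(\lambda^k,\dots,\lambda^{k+d-1})=s\}$. So (6) gives

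$$|E[Z_k\mid\mathcal F_j]|\le C\rho^{k-j}. \tag{7}$$

The $Z_k$ are uniformly bounded and $Z_k$ is $\mathcal F_{k+d-1}$-measurable. Therefore $|E\,Z_kZ_l|\le C\rho^{|l-k|}$, and $ES_N^2\le CN$. This is the first assertion.

It follows that $\sum_qE(S_{q^2}/q^2)^2<\infty$, so $S_{q^2}/q^2\to0$ almost surely. For $q^2\le N<(q+1)^2$ we have $|S_N-S_{q^2}|\le Cq$, so $S_N/N\to0$ almost surely. Q.E.D.

**Proof of sufficiency in Theorem 2.1.** Let $v$ be a nonzero vector with nonnegative entries. The map $\mathcal N$ is Lipschitz near $v$ and bounded everywhere, so $|\mathcal N(v')-\mathcal N(v)|\le C|v'-v|$ for all $v'$. Apply this and Lemma 2.3 to $v=\pi$, to $v=(\pi_ip_{ij})_j$, and to $v=(w(s))_{s\in\Lambda^d}$. Q.E.D.

## III. ADAPTIVE DECISION MAKING

### A. OPTIMALITY OF THE ADAPTIVE RULE

Form $\hat w$ and $\hat\psi$ from $w$ and $\psi$ by substituting the estimates at time $n$ for $\pi$ and $\mathbf P$. Let $\hat t_{n,m}$ be any rule that minimizes $\hat\psi(a,y)$ over $a$, where $y$ is the window of length $m$. Ties may be broken using all the observations. This is Raviv's rule, since his estimated posterior loss is $\hat\psi(a,y)$ divided by a quantity that does not involve $a$.

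**Lemma 3.1.** *Let $t,u_1,\dots,u_K$ be rules at time $n$. Suppose that, outside an event $B$, the action of $t$ is among the actions of $u_1,\dots,u_K$. Then*

$$R_n(t)-R_n\le\sum_{k=1}^K\big(R_n(u_k)-R_n\big)+\bar L\Pr(B).$$

**Proof.** Since $0\le D\le \bar L$, we have $D(t)\le\sum_kD(u_k)+\bar L\,\mathbf 1_B$. Take expectations and use (1). Q.E.D.

**Theorem 3.2.** *In the setting of Sec. I, for any estimates, any $1\le m\le n$ and any $\delta>0$,*

$$0\le R_n(\hat t_{n,m})-R_n\le|A|\Big[R_m-R_n+\bar L\big((1+r\delta)^m-1\big)\Big]+\bar L\Pr(\Delta_n>\delta). \tag{8}$$

**Proof.** Let $w_\delta(s)$ be the product $w(s)$ with $\delta$ added to each of its $m$ factors. Summing over $s_m,\dots,s_1$ in turn gives $\sum_sw_\delta(s)=(1+r\delta)^m$. So the nonnegative function

$$\eta(y)=\bar L\sum_s\big(w_\delta(s)-w(s)\big)f_s(y)$$

has integral $\bar L((1+r\delta)^m-1)$. For each action $a$, define

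$$u_a(y)=\begin{cases}a&\text{if }\ \psi(a,y)\le\psi(u_*(y),y)+\eta(y),\\ u_*(y)&\text{otherwise.}\end{cases}$$

This rule depends only on the window, so by (2),

$$R_n(u_a)\le R_m+\bar L\big((1+r\delta)^m-1\big).$$

Now suppose $\Delta_n\le\delta$. Write each factor of $\hat w(s)$ as its true value plus an error, and expand. Term by term, $|\hat w(s)-w(s)|\le w_\delta(s)-w(s)$. Let $a$ be the action of $\hat t_{n,m}$, and let $b=u_*(y)$. Since $\hat\psi(a,y)\le\hat\psi(b,y)$,

$$\psi(a,y)-\psi(b,y)\le\sum_s\big[L(a,s_m)-L(b,s_m)\big]\big[w(s)-\hat w(s)\big]f_s(y)\le\eta(y).$$

Thus $u_a(y)=a$. Lemma 3.1, applied to the rules $(u_a)_{a\in A}$ and the event $B=\{\Delta_n>\delta\}$, gives the upper bound. The lower bound follows from (1). Q.E.D.

**Theorem 3.3 (Raviv's theorem, with explicit windows).** *In the setting of Sec. I, assume* (A) *and use the estimates* (5)*. Then, for every regular $\mathbf P$:*

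*(a) For each $\epsilon>0$ and every sufficiently large fixed $m$, the rules $\hat t_{n,m}$ are $\epsilon$-asymptotically optimal.*

*(b) If the integers $m_n\le n$ satisfy $m_n\to\infty$ and $m_n/\sqrt n\to0$, the rules $\hat t_{n,m_n}$ are asymptotically optimal.*

**Proof.** (a) In (8), let $n\to\infty$ and then $\delta\to0$. Since $\Delta_n\to0$,

$$\limsup_nR_n(\hat t_{n,m})\le R+|A|(R_m-R),$$

and $R_m\to R$.

(b) Take $\delta=(m_n\sqrt n)^{-1/2}$ in (8). Then $m_n\delta\to0$, so $(1+r\delta)^{m_n}\to1$. Chebyshev's inequality and Theorem 2.1 give $\Pr(\Delta_n>\delta)\le Cm_n/\sqrt n\to0$. Finally, $R_{m_n}$ and $R_n$ both tend to $R$. Q.E.D.

### B. REMARKS

The proof is now complete. The following remarks relate it to further details of [1].

**1. Raviv's switching times.** The windows in (b) can be chosen without knowing $\mathbf P$. In Theorem 3.3 of [1], the window is instead lengthened once the estimated posterior stays close to the true one, a test that involves $\mathbf P$. Lemma 3.1 also covers that prescription whenever it defines a rule.

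Indeed, let $M_n\le n$ be window lengths determined by $\mathbf P$ and $x^1,\dots,x^n$. Suppose that, in probability, $M_n\to\infty$ and the difference between the estimated and true posteriors of $\lambda^n$ on that window tends to zero. We show that $\hat t_{n,M_n}$ is asymptotically optimal.

Fix $m$ and $\epsilon>0$, and let $u_*$ be the best rule for the window of length $m$. Let $\phi_k(a)$ be the expected loss of $a$ given the last $k$ observations. Let $u_a$ take action $a$ if $\phi_k(a)\le\phi_k(u_*)+\epsilon$ for some $k\in[m,n]$, and follow $u_*$ otherwise. The event $G_k$ that $k$ is the least such index depends only on the last $k$ observations, so

$$R_n(u_a)-R_m=\sum_{k=m}^nE\big[\mathbf 1_{G_k}\big(\phi_k(a)-\phi_k(u_*)\big)\big]\le\epsilon.$$

If $M_n\ge m$ and the two posteriors are within $\epsilon/\bar L$ in $\ell^1$, the action $a$ of $\hat t_{n,M_n}$ passes this test at $k=M_n$, so $u_a=a$. Lemma 3.1 gives $\limsup_nR_n(\hat t_{n,M_n})\le R+|A|(R_m-R+\epsilon)$. Let $m\to\infty$ and $\epsilon\to0$.

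**2. Unbounded reciprocal functions.** The $h_i$ are treated as bounded in Lemma 2.5 of [1], but some choices of $\mu$ allowed there make them only integrable under each $P_j$. The estimates still converge. Condition on the states, and sort the summands of (4) by $k$ modulo $d$ and by the underlying word of states. Within each class they are independent and identically distributed, with mean $1$ if the word is $s$ and $0$ otherwise. By the strong law of large numbers, $\bar w(s)$ differs from the relative frequency of $s$ by $o(1)$ almost surely. That frequency tends to $w(s)$, by Lemma 2.3 with $x^k=\lambda^k$.

Thus $\Delta_n\to0$, which is all that Theorem 3.3(a) uses. Remark 1 does not depend on the choice of estimates.

**3. Exponential bounds.** The exponential bounds in Lemmas 2.5 and 2.6 of [1] were not needed, but for bounded $h_i$ they follow from (7). In the increment at time $j$ of the martingale $E[S_N\mid\mathcal F_j]$, $0\le j\le n$, the terms with $k\le j-d$ vanish, the next $d$ are bounded, and the rest decay geometrically. So the increments and $|ES_N|$ are at most a constant $c$. Azuma's inequality [13] gives $\Pr(|S_N|\ge c+z)\le2e^{-z^2/(2nc^2)}$ for $z>0$. Take $z=\epsilon N-c$ and sum over large $n$.

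**4. Scope.** Like the decision theorems proved in [1], ours concern first-order chains with finitely many states. Raviv also asks whether the estimated posterior is consistent when the window is the whole past. We do not address that question.

### C. EXAMPLE

Consider the example of [1]. There are two states, with Gaussian observations of common variance and means $\theta_1<\theta_2$. The actions are finitely many real numbers, and $L(a,i)=(a-\theta_i)^2$. Let $c=(\theta_1+\theta_2)/2$ and $\beta=P_2((-\infty,c])<\tfrac12$. Then

$$h_1(x)=\frac{\mathbf 1\{x\le c\}-\beta}{1-2\beta},\qquad h_2=1-h_1$$

satisfy (3), so the estimates need only record on which side of $c$ each observation falls.

At time $n$, take $m=\lceil n^{1/3}\rceil$. With $F(x)=\operatorname{diag}(f_1(x),f_2(x))$ and $\hat{\mathbf P}=(\hat p_{ij})$, compute

$$(v_1,v_2)=\hat\pi\,F(x^{n-m+1})\,\hat{\mathbf P}F(x^{n-m+2})\cdots\hat{\mathbf P}F(x^n).$$

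Then $\hat\psi(a,y)=v_1(a-\theta_1)^2+v_2(a-\theta_2)^2$, so the rule takes an action nearest to $(v_1\theta_1+v_2\theta_2)/(v_1+v_2)$. By Theorem 3.3(b) it is asymptotically optimal for every stationary regular chain, including those with $p_{11}=0$.
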